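# Sharp approximate core for polynomial optimization games

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large a subsidy is needed to stabilize an optimization game if we know only that its objective is a nonnegative polynomial of a given degree? For unconstrained quadratic games we prove that the $2e$-core is always non-empty and that the factor $2e\approx5.437$ is optimal. For degree $d$ and packing constraints in which each activity needs at most $r$ players, the optimal factor is $\Theta(d^2r)$. Neither bound depends on the number of players or requires individual subadditivity. Under that assumption, the sharp factor is $d^2$ times the integrality gap of the constraints.

## 1 Introduction

Our main result, Theorem 1 in Section 3.2, determines exactly how far from stable a nonnegative quadratic game can be. It is the first case of a question about the $n$-player *polynomial* optimization game

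$$\mathbb B^n\ni w\mapsto \nu(w):=\max_{x\in\mathbb B^m}\,[f(x):Ax\le w],\qquad \mathbb B:=\{0,1\}.\tag{1}$$

Write $X:=\{x\in\mathbb B^m:Ax\le\mathbf 1\}$. We assume:

- (a) $A\in\mathbb B^{n\times m}$ has between $1$ and $r$ ones in each column;
- (b) $f$ is a multilinear polynomial of degree at most $d$ with $f(\mathbf 0)=0$;
- (c) $f\ge0$ on $X$, and $\nu(\mathbf 1)>0$.

The *$\gamma$-core* is

$$\{y\in\mathbb R^n:\ \mathbf 1^Ty\le\gamma\,\nu(\mathbf 1),\ \ w^Ty\ge\nu(w)\ \ \forall w\in\mathbb B^n\}.$$

Let $\gamma(\nu)$ be the least $\gamma$ for which it is non-empty.

Du, Fang, Liu, Lu and Wu (2026) characterize the core and approximate core of (1) when $f$ is *individually subadditive*, that is, $f(x)\le\sum_jf(\mathbf e_j)x_j$ on $X$. They find a worst-case factor of $4$ for the maximum cut game, whose objective is quadratic. For the assortment game, whose objective is a ratio, the factor is $n$. The contrast prompts our question: *does the degree of the objective alone control the approximate core, and with what factor?*

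The factor $\gamma(\nu)$ is also called the relative cost of stability. For superadditive games it has been bounded by $\sqrt n$ (Bachrach et al., 2009) and by width parameters of an interaction graph (Bousquet et al., 2015). For linear $f$ it is an integrality gap, in line with Deng et al. (1999).

The closest earlier result comes from query complexity. When $A=I_n$ and $\nu(\mathbf 1)=1$, the factor $\gamma(\nu)$ is the fractional block sensitivity of $f$ at $\mathbf 0$. Agarwal and Ben-David (2024, Theorem 1.7), building on Anshu et al. (2021), bound this quantity by $\pi^2d^2/4$. For quadratic games this gives $\pi^2$, and for positive semidefinite forms the little Grothendieck inequality gives $2\pi$. We replace both by the optimal constant $2e$.

These earlier bounds need $f$ to be bounded on the whole cube. Under packing constraints, $\nu(\mathbf 1)$ controls $f$ only on $X$, so they do not apply. We handle that case by rounding inside $X$ and continuing the expected value of the rounding to complex sampling rates.

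Section 2 collects preliminaries, and Section 3 treats quadratic games. Section 4 treats all degrees and constraint matrices, first with individual subadditivity (Theorem 2) and then without it (Theorem 3). Applications are in Section 5, open questions in Section 6, and the two longer proofs in the appendix.

## 2 Preliminaries and notations

We write $t^+:=\max\{t,0\}$, $\odot$ for the Hadamard product, $\otimes$ for the Kronecker product, and $\langle Q,K\rangle:=\sum_{i,j}Q_{ij}K_{ij}$. For a real or complex polynomial $h$, let $\|h\|:=\max_{x\in X}|h(x)|$.

Let $\tau(\nu):=\min[\mathbf 1^Ty:w^Ty\ge\nu(w)\ \forall w]$, so that $\gamma(\nu)=\tau(\nu)/\nu(\mathbf 1)$. The constraints say that $y\ge0$ and $y^TAx\ge f(x)$ for all $x\in X$. By LP duality,

$$\tau(\nu)=\max_{\lambda\ge0}\Big[\sum_{x\in X\setminus\{\mathbf 0\}}\lambda_xf(x):\ \sum_x\lambda_xAx\le\mathbf 1\Big].\tag{2}$$

We use two classical inequalities for a polynomial $P$ of degree at most $D$.

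- **Markov.** If $P$ maps an interval of length $t$ into a real interval of length $M$, then $|P'|\le D^2M/t$ on the first interval.
- **Bernstein.** If $|P|\le M$ on $[0,1]$, then $|P(z)|\le Me^{D\varepsilon}$ for all complex $z$ with $|z|+|z-1|\le\cosh\varepsilon$.

Finally, $P_d$ denotes the shifted Chebyshev polynomial defined by $P_d(\sin^2\phi)=\sin^2d\phi$. It has degree $d$, maps $[0,1]$ to itself, and satisfies $P_d(0)=0$ and $P_d'(0)=d^2$.

## 3 Quadratic games

### 3.1 A mean deviation inequality

The optimality of $2e$ rests on the following inequality, proved in Appendix A.

**Proposition 1.** *Every infinitely divisible random variable $\xi$ with mean zero and finite variance satisfies*

$$(\mathbb E\,\xi^+)^2\le\frac{\operatorname{Var}\xi}{2e}.$$

Equality holds for $N-\frac12$, where $N$ is Poisson with mean $\frac12$. The Gaussian law gives only $1/(2\pi)$.

The constant is suggested by a preprint of Li and Prokhorov (2024, Section 4). They state a bound for sums of i.i.d. variables, obtained by reduction to two-point laws, whose limit is Proposition 1. We do not rely on it, because the companion tail bound in that preprint (its Proposition 1) would imply $\Phi(-z)\le e^{-z^2}$ for the normal distribution function, which fails at $z=3$. Our proof is independent of theirs. It starts by varying the Lévy measure, a method used by Pinelis (2015) for Rosenthal-type bounds.

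### 3.2 The sharp factor

**Theorem 1.** *Let $A=I_n$ and $d=2$ in game (1), under assumptions (a–c).*

1. *The $2e$-core is non-empty.*
2. *For every $\gamma<2e$ there is such a game with an empty $\gamma$-core. Its objective can be taken to be a positive semidefinite form.*

*Proof.* (1) On the cube, write $f(x)=x^TQx$ by placing the linear terms on the diagonal. Take an optimal $\lambda$ in (2). Since $f\ge0$, we may add weight to unit vectors until $\sum_x\lambda_xx=\mathbf 1$. Then $K:=\sum_x\lambda_xxx^T$ has unit diagonal, and $\langle Q,K\rangle=\tau(\nu)$. For every $l\ge0$,

$$\langle Q,K^{\odot l}\rangle=\sum_{x^1,\dots,x^l}\lambda_{x^1}\cdots\lambda_{x^l}\,f(x^1\odot\cdots\odot x^l)\ge0,$$

where the value for $l=0$ is $f(\mathbf 1)$.

Select each $x$ independently with probability $1-e^{-\lambda_x/2}$. Let $z\in\mathbb B^n$ indicate the players who belong to *no* selected $x$. The vectors containing $i$ or $j$ have total weight $2-K_{ij}$. Hence $\mathbb E\,z_iz_j=e^{-1+K_{ij}/2}$, including when $i=j$. Therefore

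$$\nu(\mathbf 1)\ge\mathbb Ef(z)=\frac1e\sum_{l\ge0}\frac{\langle Q,K^{\odot l}\rangle}{2^l\,l!}\ge\frac{\tau(\nu)}{2e}.$$

(2) Fix $p\in(0,1)$ and a large integer $M$, and put $k:=(1+p)pM$. Let $\pi$ be the product Bernoulli$(p)$ measure on $\mathbb B^M$. The players are the vectors $\omega\in\mathbb B^M$ with at most $k$ ones, and

$$f(x):=\Big\|\sum_\omega x_\omega\,\pi(\omega)\,(\omega-p\mathbf 1)\Big\|_2^2 .$$

Let $N\in\mathbb Z^M$ have independent Poisson$(p)$ coordinates. For any binary $x$ and unit vector $c$,

$$\sum_\omega x_\omega\pi(\omega)\,c^T(\omega-p\mathbf 1)\le\mathbb E_\pi\big(c^T(\omega-p\mathbf 1)\big)^+\le\mathbb E\big(c^T(N-p\mathbf 1)\big)^+\le\sqrt{\frac p{2e}}.$$

For the second inequality, replace one coordinate at a time, using $h(j)\ge h(0)+j(h(1)-h(0))$ for convex $h$ and integers $j\ge0$. The third inequality is Proposition 1. Thus $\nu(\mathbf 1)\le p/(2e)$.

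For $a\in[M]$, let $x^a$ indicate the players with $\omega_a=1$. Each player lies in at most $k$ of these coalitions, so weight $1/k$ on each is feasible in (2). By the law of large numbers, the $a$-th coordinate of the vector defining $f(x^a)$ tends to $p(1-p)$ as $M\to\infty$. Consequently

$$\liminf_{M\to\infty}\gamma(\nu)\ge\frac{p^2(1-p)^2}{(1+p)p}\cdot\frac{2e}{p}=2e\,\frac{(1-p)^2}{1+p}.$$

Let $p\to0$. ∎

The two halves are Poisson counterparts of the Gaussian arguments for the little Grothendieck constant $\pi/2$ (see Pisier, 2012, Section 5). In part (1), nonnegativity on the cube takes the place of positive semidefiniteness.

**Example 1.** Assumption (c) is needed. For $A=I_n$, the quadratic $f(x)=(\mathbf 1^Tx)(2-\mathbf 1^Tx)$ gives every non-empty coalition the value $1$. So $\gamma(\nu)=n$.

## 4 Further results

### 4.1 Individually subadditive objective function

Define the integrality gap

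$$g(A):=\max_{c\ge0,\ c\ne0}\ \frac{\max[c^Tx:x\ge0,\ Ax\le\mathbf 1]}{\max[c^Tx:x\in X]}.$$

The next theorem combines the basis-linear relaxation of Du et al. with the Markov inequality argument for sensitivity (Nisan and Szegedy, 1994; Filmus et al., 2016).

**Theorem 2.** *Under assumptions (a–c), if $f$ is individually subadditive on $X$, then $\gamma(\nu)\le d^2g(A)$. For every $d$ and $A$, this value is approached by such games with matrices $I_N\otimes A$, all of which have gap $g(A)$.*

*Proof.* Let $c_j:=f(\mathbf e_j)$ and $x\in X$. For $s\in[0,1]$, the value $f(sx)$ is an average of $f$ over binary vectors below $x$, so it lies in $[0,\nu(\mathbf 1)]$. Markov's inequality at $s=0$ gives $c^Tx\le d^2\nu(\mathbf 1)$. For any $\lambda$ feasible in (2), it follows that

$$\sum_x\lambda_xf(x)\le c^T\sum_x\lambda_xx\le g(A)\,d^2\nu(\mathbf 1).$$

For sharpness, let $c$ attain $g(A)$ with integer optimum $1$ and fractional optimizer $x^*$. On $N$ disjoint copies of the constraints, take

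$$f(x^1,\dots,x^N):=P_d\Big(\frac1N\sum_ic^Tx^i\Big).$$

Then $0\le f\le1$ on feasible points, and $\tau(\nu)\ge N\sum_jx_j^*P_d(c_j/N)\to d^2g(A)$.

It remains to check individual subadditivity, which is clear for $d=1$. For $d\ge2$, the function $P_d(s)/s$ decreases near $0$ and attains its maximum over $[0,1]$ only at $0$. So for large $N$ we have $P_d(s)/s\le P_d(s')/s'$ whenever $0<s'\le1/N$ and $s'\le s\le1$. This yields $P_d(\sum s_j)\le\sum P_d(s_j)$ when $0\le s_j\le1/N$ and $\sum s_j\le1$, as required. ∎

### 4.2 General objective function

Without individual subadditivity, the integrality gap gives no bound, even in degree two.

**Example 2.** The players are the ordered pairs $(i,j)$ of distinct elements of $[r+1]$. The variables are $u,v\in\mathbb B^{r+1}$, the constraints are $u_i+v_j\le w_{ij}$, and $f=\sum_iu_iv_i$. The matrix is totally unimodular, so $g(A)=1$. At most one term of $f$ is nonzero on $X$, so $\nu(\mathbf 1)=1$. However, weight $\frac12$ on each solution $(u,v)=(\mathbf e_i,\mathbf e_i)$ gives $\gamma(\nu)\ge(r+1)/2$.

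The column sums do give a bound.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $d,r\ge1$,*

$$\tfrac12\,d^2(r+1)\le\sup\gamma(\nu)\le C\,d^2r,$$

*where the supremum is over all games (1) satisfying (a–c). Without assumption (c), one still has $\tau(\nu)\le Cd^2r\|f\|$.*

For the lower bound, apply Theorem 2 to the edge–vertex incidence matrix of $K_{r+1}$. Its column sums are $r$, and $c=\mathbf 1$ shows that its gap is at least $(r+1)/2$. The upper bound is proved in Appendix B.

## 5 Applications

### 5.1 Maximum cut games with signed weights

Let $A=I_n$ and $f(x)=\sum_{i<j}c_{ij}(x_i-x_j)^2$. For nonnegative weights, the factor $4$ of Du et al. is the case $d=2$ of Theorem 2.

Now allow negative edges, provided that every cut has nonnegative weight. The worst-case factor becomes exactly $2e$. The upper bound is Theorem 1. For the lower bound, take a form $x^TQx$ from Theorem 1(2), add a player $0$, and use the objective $(x-x_0\mathbf 1)^TQ(x-x_0\mathbf 1)$. This is a signed cut function with the same set of values, and $\tau$ does not decrease.

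### 5.2 Matching games

Let $A$ be the vertex–edge incidence matrix of a graph. Then $g(A)\le3/2$, with equality for a triangle, and $g(A)=1$ for bipartite graphs. Consider the quadratic matching games of Du et al. whose objective is nonnegative on matchings. By Theorem 2, their worst-case factor is exactly $6$ on general graphs and exactly $4$ on bipartite graphs. For arbitrary nonnegative objectives of degree $d$, it is $\Theta(d^2)$ by Theorems 2 and 3.

### 5.3 Bounded polynomials

A polynomial $f:\mathbb B^n\to[0,1]$ of degree $d$ has sensitivity at most $d^2$ (Filmus et al., 2016). Theorem 1 shows that this bound fails for fractional block sensitivity in every even degree.

Take a nearly extremal quadratic $f$ with maximum $1$ and optimal weights $\lambda$, and form $P_{d/2}\big(\frac1N\sum_{i\le N}f(x^i)\big)$. Using $\lambda$ on each copy gives the value

$$N\sum_x\lambda_xP_{d/2}\big(f(x)/N\big)\longrightarrow\frac{d^2}4\sum_x\lambda_xf(x)$$

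in (2). This is arbitrarily close to $\frac e2d^2$. So the constant $\pi^2/4$ of Agarwal and Ben-David cannot be lowered below $e/2$.

## 6 Concluding remarks and open questions

Degree and column size determine the worst-case approximate core up to an absolute constant, and for unconstrained quadratic games we have the exact value. Three questions remain.

1. For $A=I_n$ and even $d\ge4$, the optimal factor lies between $\frac e2d^2$ and $\frac{\pi^2}4d^2$. What is it?
2. What is the exact factor for quadratic matching games without individual subadditivity?
3. Theorem 1 obtains its allocation by duality from an LP of exponential size. Can a $2e$-core member be found in polynomial time?

## 7 Appendix: proofs

### 7.1 Appendix A: Proof of Proposition 1

Notation in this appendix is local. A centered infinitely divisible variable $\xi$ of variance $v$ is described by its Kolmogorov measure $\kappa$, of total mass $v$:

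$$\log\mathbb Ee^{it\xi}=\int\frac{e^{itx}-1-itx}{x^2}\,\kappa(dx).$$

Put $\Delta_x\psi(y):=(\psi(y+x)-\psi(y))/x$. An atom of $\kappa$ at $0$ is a Gaussian component. When one is present, $y\mapsto\mathbb E\psi(\xi+y)$ is smooth, and $\Delta_0$ means differentiation of this function.

Let $\kappa$ have compact support, and let $\psi$ be locally Lipschitz with a derivative of at most exponential growth. We use two standard facts:

$$\mathbb E[\xi\psi(\xi)]=\int\mathbb E\Delta_x\psi(\xi)\,\kappa(dx),\tag{3}$$

$$\mathbb E\psi(\xi)^2\ge(\mathbb E\psi(\xi))^2+\int(\mathbb E\Delta_x\psi(\xi))^2\kappa(dx)+\frac12\iint(\mathbb E\Delta_x\Delta_y\psi(\xi))^2\kappa(dx)\kappa(dy).\tag{4}$$

Identity (3) is Mecke's formula together with Gaussian integration by parts. Inequality (4) keeps the first three terms of Parseval's identity for the chaos expansion. This is Last and Penrose (2011, Theorem 1.1) for the jumps, combined with the Hermite expansion for the Gaussian component.

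We take an extremal counterexample, show that its jumps are concentrated near one value, and reach a contradiction by exponential tilting.

**Step 1: an extremal law.** Let $J:=\mathbb E\xi^+-v/2$. Its maximum over dilations of $\xi$ is $(\mathbb E\xi^+)^2/(2v)$.

Suppose the proposition fails. After truncation and dilation, some $\kappa$ supported in an interval $[-B,B]$ with $B>2$ has $J>1/(4e)$. Since $J\le(\sqrt v-v)/2$, only masses $v\le1$ matter. These measures on $[-B,B]$ form a weakly compact set, on which $J$ is continuous by uniform integrability. Fix a maximizer, and define

$$\mu:=\mathbb P(\xi>0),\qquad\Psi(x):=\mathbb E(\xi+x)^+,\qquad G(x):=\Psi(0)+\mu x+\frac{x^2}2-\Psi(x).$$

The function $\Psi$ is convex with slopes in $[0,1]$, and $\mu$ is a subgradient at $0$. Add to $\xi$ an independent term $x(N-\varepsilon)$, where $N$ is Poisson$(\varepsilon)$. This changes $J$ by at least $-\varepsilon G(x)-O(\varepsilon^2)$. Hence $G\ge0$ on $[-B,B]$, and $G>0$ holds trivially for $|x|>2$.

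Thus $\Psi$ is convex and lies below a parabola. It is therefore differentiable at each zero of $G$, including $0$, and $G'=0$ there.

Next remove a fraction $\varepsilon$ of $\kappa$ on $\{|x|\ge\delta\}$. The same expansion, made at the new law, shows that $J$ changes by

$$\varepsilon\int_{|x|\ge\delta}G(x)\,x^{-2}\kappa(dx)+o(\varepsilon).$$

Here the new functions $\Psi_\varepsilon$ converge uniformly to $\Psi$, so by convexity their slopes within $O(\varepsilon)$ of $0$ tend to $\mu$. As $\delta>0$ is arbitrary, $G=0$ holds $\kappa$-almost everywhere. If there is a Gaussian component, varying its variance and using the heat equation shows that the density of $\xi$ at $0$ equals $1$.

For a zero $x\ne0$ of $G$, let $E_x$ be the event that $\xi$ lies between $0$ and $-x$. Neither endpoint is an atom. The equations $G'(x)=G(x)=0$ read

$$\mathbb P(E_x)=|x|,\qquad\mathbb E[\xi+x\mid E_x]=x/2.\tag{5}$$

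In particular, $\kappa$ is supported in $[-\mu,1-\mu]$. Small dilations of $\xi$ are therefore admissible, which forces $\mathbb E\xi^+=v$. It follows that (3) also holds for $\psi=\mathbf 1_{(0,\infty)}$, since both sides equal $v$. Also $J=v/2$, so

$$b:=\sqrt{2v}>e^{-1/2}.\tag{6}$$

Replacing $\xi$ by $-\xi$ if necessary, assume $h:=\frac12-\mu\ge0$. From $G(1-\mu)\ge0$ and $\Psi(x)\ge x$ we get $v\ge(1-\mu)^2/2$, that is, $h\le b-\frac12$.

Let $S$ be a random variable such that $bS$ has law $\kappa/v$. Then $|S|\le1$. Put $\bar s:=\mathbb ES$ and $U:=1-S$.

**Step 2: the jumps are concentrated.** We show that

$$\mathbb EU\le3/7,\qquad\mathbb EU^2\le0.21,\qquad0\le U\le1.4.\tag{7}$$

Take $\psi(y)=y^+$. Then $\mathbb E\Delta_x\psi(\xi)=\mu+x/2$ for $\kappa$-almost every $x$, and (3) gives

$$\mathbb E(\xi^+)^2=v\,(\mu+b\bar s/2)\le v\,(1+\mu)/2.\tag{8}$$

For $y\ne0$, the variable $\xi\,\Delta_y\psi(\xi)$ equals $\xi^+$ outside $E_y$ and is at least $\xi^+-|y|/4$ on $E_y$. By (3) and (5), for $\kappa$-almost every $y$,

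$$\int\mathbb E\Delta_x\Delta_y\psi(\xi)\,\kappa(dx)\ge v-y^2/4\ge0.$$

This includes an atom at $y=0$, where the integrand equals $1$. Apply Cauchy–Schwarz in $x$ to the last term of (4), and divide by $v$:

$$\mu+\frac{b\bar s}2\ge\frac{b^2}2+\mathbb E\Big(\mu+\frac{bS}2\Big)^2+\frac{b^2}4\,\mathbb E\Big(1-\frac{S^2}2\Big)^2 .$$

Equivalently,

$$hb\bar s-h^2\ge c:=\frac34b^2-\frac14+\frac{b^2}{16}\,\mathbb ES^4.\tag{9}$$

Since $0.606<b\le\sqrt2$, we have $(b-\frac12)^2\le c$. The function $h+c/h$ decreases on $(0,\sqrt c\,]$, so (9) remains true with $h$ replaced by $b-\frac12$. After division by $b^2$, it becomes

$$\bar s+\frac1b\Big(1-\frac{\bar s}2\Big)\ge\frac74+\frac{\mathbb ES^4}{16}.$$

As $1/b<1.65$, we obtain $14\bar s\ge8+5\,\mathbb ES^4$. This gives the first bound in (7). Together with $s^4\ge1.4s^2-0.49$, it gives the second.

For the third bound, we first claim that $h>0.08$. Otherwise, since $b\bar s>0.16$, inequality (9) also holds with $h$ replaced by $0.08$. Using $s^4\ge2s-1.2$, we would have

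$$0.2436+\bar s\,(0.08b-b^2/8)\ge0.675\,b^2.$$

By (6), the left side is at most $0.2466$ and the right side exceeds $0.248$. This proves the claim, so $\mu<0.42$.

Now suppose that $-\sigma b$ is a zero of $G$, with $0<\sigma\le1$. By (5),

$$\mathbb P(\xi>\sigma b)=\mu-\sigma b,\qquad\mathbb E[\xi\mathbf 1_{\xi>\sigma b}]=v(1-\sigma^2).$$

Cauchy–Schwarz and (8) give $b^2(1-\sigma^2)^2\le(\mu-\sigma b)(1+\mu)$. Hence

$$0.367\,(1-\sigma^2)^2\le1.42\,(0.42-0.606\,\sigma).$$

At $\sigma=0.4$, the left side exceeds $0.258$ and the right side is below $0.253$. On $[0.4,1]$, the left side has slope at least $-0.57$ and the right side has slope below $-0.86$. So $\sigma<0.4$, which proves (7).

**Step 3: exponential tilting.** Let

$$\Lambda(\theta):=\log\mathbb Ee^{\theta\xi},\qquad L(\theta):=\mathbb E[e^{\theta\xi}\mathbf 1_{\xi>0}].$$

Identity (3) applies to $\psi(y)=e^{\theta y}\mathbf 1_{y>0}$, which is the sum of $\mathbf 1_{(0,\infty)}$ and a locally Lipschitz function. By (5) and Jensen's inequality, for $\kappa$-almost every $x\neq0$,

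$$\mathbb E\Delta_x\psi(\xi)=\frac{e^{\theta x}-1}{x}L(\theta)+\mathbb E[e^{\theta(\xi+x)}\mid E_x]\ge\frac{e^{\theta x}-1}{x}L(\theta)+e^{\theta x/2}.$$

At an atom $x=0$, the two outer expressions both equal $\theta L(\theta)+1$. Integrating in $x$ gives

$$(Le^{-\Lambda})'(\theta)\ge e^{-\Lambda(\theta)}\int e^{\theta x/2}\kappa(dx).$$

Since $0\le Le^{-\Lambda}\le1$, integrating over $\theta=z/b\in\mathbb R$ yields

$$bI\le2,\qquad\text{where}\quad I:=\mathbb E\int_{\mathbb R}\exp\Big(\frac{zS}2-\Lambda(z/b)\Big)dz.\tag{10}$$

**Step 4: a lower bound on $I$.** We show that (7) implies $I\ge2\sqrt e$. With (10), this contradicts (6).

Let $Z$ have density $q(z)=\frac12\exp(z-e^z/2)$. For $s>-1$,

$$M(s):=\mathbb Ee^{sZ}=2^s\,\Gamma(1+s).$$

Also $\zeta:=\mathbb EZ=\log2+\Gamma'(1)=0.11593\ldots$ and $-\mathbb E\log q(Z)=\log2+1-\zeta$.

Put $H(t):=\mathbb E\Lambda((Z+t)/b)$. Jensen's inequality for the law of $Z+t$ gives

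$$\log\int e^{zs/2-\Lambda(z/b)}dz\ge\log2+1-\zeta+\frac s2(\zeta+t)-H(t).\tag{11}$$

Since $\Lambda(z/b)=\mathbb E\big[(e^{zS}-1-zS)/(2S^2)\big]$, we have

$$H''(t)=\tfrac12\,\mathbb E[e^{tS}M(S)],\qquad H(0)=\mathbb E\,\ell(S),\qquad\ell(s):=\frac{M(s)-1-s\zeta}{2s^2}.$$

Let $t\in[-0.7,\,3/14]$. On $[-0.4,1]$, the convex function $s\mapsto e^{ts}M(s)$ is bounded by its larger endpoint value. As $M(-0.4)=1.1285\ldots$, this shows that $H''(t)\le\max\{1,e^t\}$. Therefore

$$H(t)\le H(0)+H'(0)\,t+0.54\,t^2.$$

Apply (11) with $s=S$ and $t=(S-\bar s)/2$, which lies in this range by (7). Average over $S$, using concavity of the logarithm and $\ell(1)=(1-\zeta)/2$:

$$\log\frac I{2\sqrt e}\ge\ell(1)-\mathbb E\,\ell(1-U)-\frac\zeta2\,\mathbb EU+0.115\operatorname{Var}U.\tag{12}$$

The representation $\ell(s)=\frac12\int_0^1(1-t)\,\mathbb E[Z^2e^{tsZ}]\,dt$ shows that $\ell''$ is convex. So is the function

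$$R(u):=\frac{\ell(1-u)-\ell(1)+\ell'(1)u}{u^2}=\int_0^1(1-t)\,\ell''(1-tu)\,dt.$$

Direct computation gives $\ell'(1)=3\zeta/2$ and $\ell(-0.4)=0.5467\ldots$, and

$$R(0)=\tfrac14\big(\pi^2/3-2-6\zeta+2\zeta^2\big)<0.156,\qquad R(1.4)<0.178.$$

Thus $R\le0.18$ on $[0,1.4]$. With $\bar u:=\mathbb EU$, inequality (12) implies

$$\log\frac I{2\sqrt e}\ge\zeta\bar u-0.18\,\mathbb EU^2+0.115\operatorname{Var}U\ge0.115\,\bar u(1-\bar u)-0.065\,\mathbb EU^2.$$

If $\bar u\le0.2$, use $\mathbb EU^2\le1.4\bar u$: the right side is at least $(0.092-0.091)\bar u\ge0$. If $0.2\le\bar u\le3/7$, it is at least $0.115\cdot0.16-0.065\cdot0.21>0$. In both cases $I\ge2\sqrt e$. ∎

### 7.2 Appendix B: Proof of Theorem 3

We use two published results.

- **Nisan and Szegedy (1994).** The OR of $K$ bits is within $1/3$, on all of $\mathbb B^K$, of a polynomial of degree $O(\sqrt K)$.
- **Sherstov (2013).** Let $h:\mathbb B^m\to[-1,1]$ have degree at most $d$, and let $\delta\in(0,1]$. There is a polynomial $\tilde h$ of degree $O(d+\log(1/\delta))$ with $|\tilde h(y+\epsilon)-h(y)|\le\delta$ for all $y\in\mathbb B^m$ and $\epsilon\in[-\frac13,\frac13]^m$.

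The idea of composing with a low-degree substitute for OR comes from Anshu et al. (2021). The rounding below is a variant of sampling with alterations (Bansal et al., 2012).

Normalize $\|f\|=1$. The feasible region of (2) is a rational polytope. Clearing denominators at an optimal vertex gives an integer $k\ge1$ and a list $x^1,\dots,x^L\in X$ with

$$\sum_aAx^a\le k\mathbf 1,\qquad\sum_af(x^a)=k\,\tau(\nu).$$

For $j\in[m]$, let $U_j$ be the set of indices $a$ such that $Ax^a$ and $A\mathbf e_j$ share a player. Then $|U_j|\le K:=rk$. For $T\subseteq[m]$, put $U_T:=\bigcup_{j\in T}U_j$.

For a multilinear polynomial $h=\sum_{T\ne\emptyset}h_T\prod_{j\in T}x_j$ and $z\in\mathbb C$, define

$$D_zh:=\sum_Tz^{|U_T|}\,h_T\prod_{j\in T}x_j .$$

Note that $D_zD_{z'}=D_{zz'}$.

**Lemma 1.** *There are absolute constants $\eta\in(0,1)$ and $C_1$ such that $\|D_zf\|\le C_1e^{d/2}$ whenever $|z-1|\le\eta/K$.*

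*Proof.* Fix $x\in X$ and let $\phi(p):=(D_{1-p}f)(x)$. Since $X$ is closed downward, the polynomial $y\mapsto f(x\odot y)$ is bounded by $1$ on the whole cube. For $p\in[0,1]$,

$$\phi(p)=\mathbb Ef(x\odot y(u)),\qquad y_j(u):=\prod_{a\in U_j}(1-u_a),$$

where the $u_a$ are independent Bernoulli$(p)$ variables.

Each $y_j$ is a negated OR of at most $K$ bits. Compose the two cited approximations, with $\delta=2^{-l}$, and take expectations. For each $l\ge0$ this gives a polynomial $\phi_l$ with

$$\deg\phi_l\le C_0(d+l)\sqrt K,\qquad|\phi_l-\phi|\le2^{-l}\ \text{ on }[0,1],$$

where $C_0\ge1$ is absolute.

Put $\varepsilon:=1/(2C_0\sqrt K)$. On the region $|p|+|p-1|<\cosh\varepsilon$, Bernstein's inequality gives

$$|\phi_0|\le2e^{d/2},\qquad|\phi_l-\phi_{l-1}|\le3\cdot2^{-l}e^{(d+l)/2}.$$

Since $\sqrt e<2$, the $\phi_l$ converge uniformly there to an analytic function bounded by $C_1e^{d/2}$. The limit agrees with $\phi$ on $[0,1]$, hence on the whole region. The region contains the disc $|p|\le\varepsilon^2/4$, so we may take $\eta=1/(16C_0^2)$. ∎

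**A feasible rounding.** Let $0\le\sigma\le t$. Independently, make each index $a$ *idle*, *active* or *blocking*, with respective probabilities

$$\frac1{1+t},\qquad\frac\sigma{1+t},\qquad\frac{t-\sigma}{1+t}.$$

Set $\hat x_j=1$ if $U_j$ contains exactly one non-idle index $a$, this index is active, and $x^a_j=1$. Otherwise set $\hat x_j=0$.

Then $\hat x\in X$. Indeed, suppose that distinct columns $j,j'$ share a player and are chosen through $a,a'$. Then $a\in U_{j'}$, so $a=a'$. This contradicts $x^a\in X$.

Let $\mathcal W_T$ be the family of sets $W\subseteq U_T$ such that, for each $j\in T$, the set $W\cap U_j$ is a singleton $\{a\}$ with $x^a_j=1$. Every such $W$ satisfies $1\le|W|\le|T|$. Define

$$R_h(\sigma):=\sum_Th_T\sum_{W\in\mathcal W_T}\sigma^{|W|},$$

a polynomial of degree at most $\deg h$. Conditioning on the set of non-idle indices in $U_T$ gives

$$\mathbb E\prod_{j\in T}\hat x_j=(1+t)^{-|U_T|}\sum_{W\in\mathcal W_T}\sigma^{|W|}.$$

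So for every real or complex $h$,

$$\big|R_{D_{1/(1+t)}h}(\sigma)\big|=|\mathbb Eh(\hat x)|\le\|h\|\qquad(0\le\sigma\le t).\tag{13}$$

**Analytic continuation.** Let $F(t):=R_{D_{1/(1+t)}f}(t)$. This is a real rational function whose only possible pole is $-1$. By (13), $|F|\le1$ on $[0,\infty)$. The singletons in $\mathcal W_T$ are exactly the sets $\{a\}$ with $x^a_j=1$ for all $j\in T$. Hence

$$F'(0)=\sum_af(x^a)=k\,\tau(\nu).$$

Put $t_0:=\eta/(4K)$, and let $t$ be complex with $|t|\le t_0$. Then $z:=(1+t_0)/(1+t)$ satisfies $|z-1|\le\eta/K$, and

$$D_{1/(1+t)}f=D_{1/(1+t_0)}(D_zf).$$

Apply (13) at the real rate $t_0$ to $h=D_zf$, and use Lemma 1. The polynomial $R_{D_{1/(1+t)}f}$, of degree at most $d$, is then bounded by $C_1e^{d/2}$ on $[0,t_0]$. By Bernstein's inequality with $\cosh\varepsilon=3$, it is bounded by $6^dC_1e^{d/2}$ on the disc of radius $t_0$. Evaluating it at $t$ gives

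$$|F(t)|\le C_110^d\qquad(|t|\le t_0).$$

By Cauchy's estimates, the Taylor polynomial of $F$ of degree $D$ is within $C_110^d2^{-D}$ of $F$ on $[0,t_0/2]$. Choose $D=O(d)$, $D\ge1$, so that this error is at most $1$. The Taylor polynomial then maps $[0,t_0/2]$ into $[-2,2]$. Markov's inequality yields

$$k\,\tau(\nu)=F'(0)\le\frac{8D^2}{t_0}=O(d^2rk).$$

Thus $\tau(\nu)\le Cd^2r\|f\|$. Under assumption (c) we have $\|f\|=\nu(\mathbf 1)$, which completes the proof. ∎
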